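# Optimality of Contrastive Divergence among Polynomial-Time Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contrastive divergence (CD) is used in place of maximum likelihood because it is fast. We ask whether another fast method can recover the precision that CD gives up. The model is the nearest-neighbour Ising model on a square grid of $N$ sites, with known bounded couplings and one unknown parameter, a uniform external field. Below the critical temperature we construct instances in which, given $n$ samples, maximum likelihood and short-run CD are both asymptotically normal, with explicit inverse variances $nNI(\theta)$ and $nNI_{\rm cd}(\theta)$. The ratio $I_{\rm cd}/I$ can be made arbitrarily small. We prove that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time estimator $T$ satisfies

$$\limsup_{N\to\infty}\ \max_{\text{instances}}\ nN\int \mathbb E_\theta (T-\theta)^2\,d\theta\ \ge\ \int\frac{d\theta}{I_{\rm cd}(\theta)}.$$

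On these instances CD is therefore optimal among polynomial-time estimators, including the constant. Above the critical temperature, with small negative couplings allowed, the gap disappears.

**MSC 2020 subject classifications:** Primary 62F12, 68Q17; secondary 62M40, 60J20, 82B20.

**Keywords and phrases:** CD Algorithm, Exponential Family, Cramér–Rao Bound, Computational Lower Bound, Ising Model.

## 1. Introduction

The likelihood gradient of a Markov random field contains an expectation that is usually intractable. Hinton's CD algorithm [1] replaces it by the outcome of a short Markov chain started at the data. Wu, Jiang, Jin and Wong [2, 3] proved that in an exponential family the CD iterates gather near the Maximum Likelihood Estimate (MLE) and are consistent. Glaser, Huang and Gretton [4] obtained the parametric rate and a variance within a factor 4 of the Cramér–Rao bound. In these theorems the chain must be long compared with its relaxation time.

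Less is known about efficiency when the chain mixes slowly. Pseudo-likelihood can keep the parametric rate [5], and its efficiency for stationary fields is studied in [6]. Local estimators can be very inefficient in the presence of a bottleneck [7], but this leaves room for a better algorithm. It is NP-hard to recover parameters from the sufficient statistic alone [8, 9], or to optimize the likelihood of some families [10]. Those results do not constrain an estimator that sees the whole sample and need only succeed on typical data. Hardness with access to samples is known for identity testing in Ising models whose total coupling per site is unbounded [11]. Gaps between statistical and computational sample complexity are also known in other problems, under cryptographic or average-case assumptions [12, 13]. We know of no earlier result that rules out a fast and asymptotically efficient estimator for fields with bounded interactions.

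This paper rules it out under a worst-case assumption, and identifies the bound that replaces Cramér–Rao. We construct regular one-parameter Ising families whose Fisher information splits into two parts at every parameter value. CD extracts all of the first part, with a number of sweeps that may grow arbitrarily slowly. No polynomial-time estimator extracts any of the second part. The construction works at temperatures arbitrarily close to Onsager's critical point, and this threshold is sharp.

In the construction, the grid is divided into patches, each of which switches phase at its own value of the parameter. The phases of patches close to switching are very informative, but only to someone who knows where the switches occur. We make those locations depend on how many circuits in a list are satisfiable. They are then determined by the model, and yet they act as unknown nuisance parameters for every fast algorithm.

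Several ingredients are borrowed. The gain in precision at a first-order transition was studied by Comets and Gidas [14]. Gadgets with two phases and nearly independent terminals are due to Sly [15], and were built in the plane in [16]. Planar ground-state encodings go back to Barahona [17]. We also use Stein's least favourable direction [18], the van Trees argument [19], and the minimax argument for hard distributions [20].

Section 2 defines the model and the algorithm, and Section 3 states the main result. Sections 4 and 5 construct the instances and analyse the MLE. Sections 6 and 7 analyse CD. Sections 8 and 9 prove the lower bound. Section 10 treats high temperatures. Three auxiliary lemmas are proved in the Appendix.

## 2. CD in the Ising Family

Consider spins $x\in\{-1,1\}^N$ on a square grid. A *$(\beta,\epsilon)$-design* is a list of couplings $J_{uv}\in[-\epsilon,\beta]$ on the edges and fields $b_v\in[-1,1]$ on the sites, all rational with $O(\log N)$ digits. It defines the exponential family

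$$p_\theta(x)=\exp\Big(\sum_{uv}J_{uv}x_ux_v+\sum_v b_vx_v+\theta\phi(x)-\Lambda(\theta)\Big),\qquad \phi(x)=\sum_v x_v .$$

The statistician knows the design and observes $X_1,\dots,X_n\sim p_{\theta^*}$ i.i.d., with $\theta^*$ in a compact interval $\Theta$. The MLE over $\Theta$ is denoted by $\hat\theta$.

An estimator is *feasible* if randomized Boolean circuits of size polynomial in $N$ compute it, in binary, from the design and the sample. Every randomized polynomial-time algorithm is feasible.

Let $\Pi_v$ be conditional expectation under $p_\theta$ given all spins except $x_v$, and put $\mathcal L_\theta=\sum_v(1-\Pi_v)$. A *sweep* consists of $N$ Gibbs updates at uniformly random sites. Its Markov operator is $K_\theta=(1-\mathcal L_\theta/N)^N$. At parameter $\theta$, CD runs $m$ sweeps from each $X_l$ to obtain $X_l^{(m)}$ and computes

$$g_{\rm cd}(\theta)=\frac1{nN}\sum_{l=1}^n\big[\phi(X_l)-\phi(X_l^{(m)})\big].$$

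From any $\theta_0\in\Theta$, it iterates $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+\eta\, g_{\rm cd}(\theta_t))$ with fresh chains.

We use the following classical facts on the homogeneous model on $\mathbb Z^2$ with coupling $\beta$ and field $h$ [21, 22]. The log-partition function per site of a large square converges to a convex function of $h$. For $h\ne0$ the Gibbs measure is unique, and the derivative of that function is the magnetization $M(h)$. The function $M$ is odd and strictly increasing, and

$$M'(h)=\sum_v \mathrm{Cov}_h(x_0,x_v),\qquad h\neq0. \tag{2.1}$$

The limit $M_0=M(0+)$ is positive exactly when $\beta>\beta_c=\frac12\log(1+\sqrt2)$, and tends to 1 as $\beta\to\infty$. For $\beta<\beta_c$, correlations at zero field decay exponentially.

## 3. Main Result

We work under the following assumptions.

(A1) $\beta>\beta_c$ is rational and $\epsilon>0$.

(A2) $\Theta=[-A/2,A/2]$ for a rational $A\in(0,1/2]$. The number $n\geq1$ of samples is fixed.

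(A3) As $N\to\infty$, CD uses $m\to\infty$ with $m\le\log N$, learning rate $\eta=N^{-1/4}$, and $t\ge N^{1/3}$ iterations.

(A4) $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

Define

$$I(\theta)=\frac{M(A+\theta)+M(A-\theta)}{2A},\qquad I_{\rm cd}(\theta)=I(\theta)-\frac{M_0}{A}>0 .$$

**Theorem 3.1.** *Assume (A1), (A2), (A3). For all large integers $\lambda$ there is a nonempty finite set $\mathcal D_\lambda$ of $(\beta,\epsilon)$-designs on $N=N_\lambda\to\infty$ sites with the following properties. Let $\Theta'$ be any closed interval in the interior of $\Theta$.*

*(a) $\sqrt{nN}(\hat\theta-\theta^*)$ converges to $\mathcal N(0,1/I(\theta^*))$ in distribution and in second moment, uniformly over $\mathcal D_\lambda$ and $\theta^*\in\Theta'$.*

*(b) In the same sense, $\sqrt{nN}(\theta_t-\theta^*)$ converges to $\mathcal N(0,1/I_{\rm cd}(\theta^*))$.*

*(c) If (A4) holds, every feasible estimator $T$ satisfies*

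$$\limsup_{\lambda\to\infty}\ \max_{\mathcal D_\lambda}\ nN\int_{\Theta'}\mathbb E_\theta(T-\theta)^2\,d\theta\ \ge\ \int_{\Theta'}\frac{d\theta}{I_{\rm cd}(\theta)} .$$

With $t=\lceil N^{1/3}\rceil$, CD makes $O(mN^{4/3})$ Gibbs updates, and $O(\log N)$ digits of precision suffice. So CD is feasible and attains equality in (c). Longer polynomial runs, persistent chains, tempering and variational corrections cannot improve on it.

The best feasible efficiency relative to the MLE is governed by

$$\frac{I_{\rm cd}(\theta)}{I(\theta)}\le 1-\frac{M_0}{M(2A)} .$$

The right side tends to 0 as $A\to0$ for each $\beta>\beta_c$, and as $\beta\to\infty$ for each $A$. Section 10 shows that the gap closes if $\beta<\beta_c$ and $\epsilon$ is small, and also if (A4) fails.

The optimality in Theorem 3.1 concerns the sets $\mathcal D_\lambda$. We do not claim that CD is optimal for each individual Ising model. The theorem does not conflict with [2, 3, 4], where the model is fixed and $n\to\infty$.

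In Sections 4–9, $c$ and $C$ denote positive constants that may depend on $\beta$, $A$ and $n$. Terms $o(1)$ refer to $\lambda\to\infty$ and are uniform in everything that has not been declared fixed.

## 4. Hiding a Phase Transition

The designs have three layers. A *cell* is a square of sites that behaves like one spin. A *patch* is an array of cells that behaves like a circuit. The grid is an array of independent patches.

For an integer $k$, a cell has $w=10k(k+1)+1$ sites on each side. Its *ports* are the $k$ sites on each side at distances $10k,20k,\dots,10k^2$ from a corner. The *sign* $\sigma$ of a configuration $x$ on the cell is the majority of its port spins, with ties decided by one fixed port. Its *content* is $\xi=\sigma x$.

Give the cell coupling $\beta$, zero field and free boundary. By symmetry, $\sigma$ is then uniform and independent of $\xi$.

**Lemma 4.1.** *There are numbers $\gamma=\gamma_k\ge c$ such that, for large $k$, the port values of $\xi$ are within total variation distance $e^{-ck}$ of independent signs with mean $\gamma$. Moreover, $w^{-2}\sum_v\xi_v\to M_0$ in probability as $k\to\infty$.*

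Fix a standard encoding of Boolean circuits by bit strings, with padding allowed. Let $\mathcal Y_0$ and $\mathcal Y_1$ be the strings of length $\lambda$ whose circuits have, respectively, no satisfying assignment and exactly one. A *key* is a list $y=(y_1,\dots,y_\lambda)$ of strings from $\mathcal Y_0\cup\mathcal Y_1$ in which the fraction $\kappa$ belonging to $\mathcal Y_1$ satisfies $1/2<\kappa<1$.

**Lemma 4.2.** *There is an integer $\ell\ge\lambda$, polynomially bounded in $\lambda$, and for each key a function $\mathcal E_y$ on $\{-1,1\}^{\ell\times\ell}$, with the following properties.*

*(a) $\mathcal E_y$ is the sum of a constant, linear terms and nearest-neighbour products. The coefficients are polynomially bounded. Apart from the constant, each depends on at most one bit of $y$.*

*(b) $\mathcal E_y$ vanishes at distinct points $\sigma^0(y)$ and $\sigma^j(y)$, one for each $j$ with $y_j\in\mathcal Y_1$. Elsewhere $\mathcal E_y\ge1$.*

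*(c) Outside a fixed set of $\ell$ coordinates, $\sigma^0(y)$ equals $-1$ and every other zero equals $+1$.*

*(d) A circuit of polynomial size computes $\sigma^j(y)$ from $y$, $j$ and, if $j\neq0$, the satisfying assignment of $y_j$.*

Both lemmas are proved in the Appendix. To build a patch, choose a coordinate $z_0$ outside the exceptional set in (c) and expand

$$W_y(\sigma)=-2\ell^2\mathcal E_y(\sigma)-\tfrac12\sigma_{z_0}\log\lambda=\text{const}+\sum_{zz'}\mathsf J_{zz'}\sigma_z\sigma_{z'}+\sum_z\mathsf b_z\sigma_z .$$

Let $\Gamma\ge\ell^2$ be a polynomially bounded integer exceeding $\sum|\mathsf J_{zz'}|+\sum|\mathsf b_z|$ for all keys, and take $k=\Gamma^8$. A patch is an $\ell\times\ell$ array of cells, so it has $s=\ell^2w^2$ sites. Its interactions are as follows.

- Edges inside a cell have coupling $\beta$.
- The $k$ edges joining facing ports of adjacent cells $z,z'$ have coupling $\mathsf J_{zz'}/(k\gamma^2)$. Other edges between cells have coupling 0.
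- The $k$ left ports of cell $z$ have field $\mathsf b_z/(k\gamma)$.

We call the last two kinds of terms *weak*, since their coefficients tend to 0. We round these coefficients to multiples of $s^{-2}$, which changes the energy by $O(1/s)$. Let $P_{y,h}$ be the law of the patch when a uniform field $h$ is added.

Lemma 4.3 shows that near $h=0$ the patch chooses between two phases, with odds that depend on $\kappa$. Put

$$\psi=\frac{\kappa e^{2M_0sh}}{1+\kappa e^{2M_0sh}} .$$

**Lemma 4.3.** *There is a law $\Xi$ for the contents of the $\ell^2$ cells, not depending on $y$ or $h$, with the following property. Let $j=0$ with probability $1-\psi$, and otherwise let $j$ be uniform on $\{j:y_j\in\mathcal Y_1\}$. Let $Q_{y,h}$ be the law of the configuration with signs $\sigma^j(y)$ and with contents drawn from $\Xi$ independently of $j$. Then for fixed $B$, all $|h|\le B/s$, and all $x$ in the support of $Q_{y,h}$,*

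$$P_{y,h}(x)=(1+o(1))\,Q_{y,h}(x),\qquad \phi(x)=M_0s\,\big(2\,\mathbb I(j\ne0)-1+o(1)\big). \tag{4.1}$$

*Proof.* Take independent cells at zero field as the reference law. Let $\mathcal G_1$ be the event that the following hold:

- for each adjacent pair of cells, the average of $\xi_u\xi_v$ over facing ports is within $k^{-1/4}$ of $\gamma^2$;
- for each cell, the average of $\xi_v$ over its left ports is within $k^{-1/4}$ of $\gamma$.

By Lemma 4.1 and Hoeffding's inequality, $\mathcal G_1$ fails with reference probability at most $e^{-\Gamma^4/3}$.

Let $\mathcal G_2$ be the event that the average over cells of $|w^{-2}\sum_v\xi_v-M_0|$ is at most $\delta_\lambda$. By Lemma 4.1 and Markov's inequality, we can choose $\delta_\lambda\to0$ so that $\mathcal G_2$ has reference probability $1-o(1)$. Define $\Xi$ by conditioning the contents on $\mathcal G_1\cap\mathcal G_2$.

The density of $P_{y,h}$ relative to the reference law is proportional to the exponential of the weak terms plus $h\phi$. The weak terms total $O(\Gamma)$ and $|h\phi|\le B$. Hence

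$$P_{y,h}(\mathcal G_1^c)\le e^{C\Gamma+2B-\Gamma^4/3}=o(1).$$

On $\mathcal G_1$ the weak terms equal $W_y(\sigma)$, up to an additive constant and an error $O(\Gamma k^{-1/4}+1/s)=o(1)$. So, given $\mathcal G_1$, the law $P_{y,h}$ is within a bounded factor of a product law. In that product, the signs have weights $e^{W_y(\sigma)}$ and the contents have their reference law given $\mathcal G_1$. It follows that $P_{y,h}(\mathcal G_2^c)=o(1)$. It also follows that $P_{y,h}(\mathcal E_y(\sigma)\ne0)=o(1)$, because such signs have total weight at most $\lambda2^{\ell^2}e^{-2\ell^2}$ relative to $\sigma^0(y)$.

The remaining configurations form the support of $Q_{y,h}$. There, $\mathcal G_2$ and Lemma 4.2(c) give the formula for $\phi$. Each $j\neq0$ consequently has weight $(1+o(1))e^{2M_0sh}/\lambda$ relative to $j=0$, uniformly in the contents. There are $\kappa\lambda$ such indices, and normalizing gives (4.1). □

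## 5. Fisher Information and the MLE

Write $\mu_y(h)$ and $V_y(h)=\mu_y'(h)$ for the mean and variance of the total spin under $P_{y,h}$. Then $V_y\le s^2$ and $|V_y'|\le2s^3$. Let $\Delta_\theta=[\theta-A,\theta+A]$. The next lemma shows that the part $I-I_{\rm cd}$ of the average information comes from fields of order $1/s$.

**Lemma 5.1.** *For fixed $B$, all keys and all $\theta\in\Theta$,*

$$\frac1{2As}\int_{\Delta_\theta}V_y=I(\theta)+o(1), \tag{5.1}$$

$$\frac1{2As}\int_{\Delta_\theta\cap\{|h|>B/s\}}V_y\le I_{\rm cd}(\theta)+\frac3Ae^{-2M_0B}+o(1). \tag{5.2}$$

*Proof.* The energy of a patch differs from that of the homogeneous model in $O(s/w)$ bounded terms. The two log-partition functions per site therefore have the same limit. By convexity, $\mu_y(h)/s\to M(h)$ uniformly on compact sets avoiding 0. This gives (5.1).

By (4.1), $\mu_y(h)=M_0s(2\psi-1+o(1))$ at $h=\pm B/s$. Since $1/2<\kappa<1$,

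$$\mu_y(B/s)-\mu_y(-B/s)\ge2M_0s\,(1-3e^{-2M_0B}-o(1)).$$

Subtracting this contribution from (5.1) gives (5.2). □

Now tile a square with $\nu=s^{100}$ patches, so that $N=s^{101}$ is polynomially bounded in $\lambda$. Couplings between patches are 0. Patch $i$ has a key $y^i$ and an additional known uniform field $-\tau_i$, where

$$\tau_i=-A+2Ai/\nu,\qquad i=1,\dots,\nu .$$

For large $\lambda$ this is a $(\beta,\epsilon)$-design. Under $p_\theta$ the patches are independent, with laws $P_{y^i,\theta-\tau_i}$.

**Definition 5.1.** *$\mathcal D_\lambda$ is the set of these designs for which*

$$\sup_{\theta\in\Theta}\left|\frac1\nu\sum_{i}\Big[F_{y^i}(\theta-\tau_i)-\frac1{2A}\int_{\Delta_\theta}F_{y^i}\Big]\right|\le\frac s{\sqrt\lambda} \tag{5.3}$$

*holds both for $F_y=V_y$ and for $F_y=\min(V_y,s\log N)$.*

**Lemma 5.2.** *Suppose that the keys are independent, and that their laws have densities $1+O(1/\lambda)$ relative to one common law. Then the design belongs to $\mathcal D_\lambda$ with probability $1-o(1/N)$. In particular, $\mathcal D_\lambda$ is nonempty.*

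*Proof.* Under the common law, the mean of the average in (5.3) is a Riemann sum error of size $O(s^3/\nu)$. Its two parts are nonnegative and have means $O(s)$, by (5.1). Changing the laws therefore moves the mean by $O(s/\lambda)$. For each $\theta$, Hoeffding's inequality bounds the probability of a deviation larger than 1 by $2e^{-c\nu/s^4}$. Take a union bound over a grid of mesh $s^{-4}$ and use the Lipschitz bound on $F_y$. □

For designs in $\mathcal D_\lambda$, Lemma 5.1 gives

$$\frac{\Lambda''(\theta)}N=I(\theta)+o(1),\qquad \frac1N\sum_i\min\big(V_{y^i}(\theta-\tau_i),s\log N\big)\le I_{\rm cd}(\theta)+o(1). \tag{5.4}$$

For the second statement, the fields $|h|\le B/s$ contribute at most $2B\log N=o(s)$ to the integral, and $B$ is arbitrary.

*Proof of Theorem 3.1(a).* Put $Z=(nN)^{-1/2}\sum_l[\phi(X_l)-\Lambda'(\theta^*)]$. This is a sum of $n\nu$ independent centred terms of size $O(s/\sqrt N)=o(1)$, with total variance $I(\theta^*)+o(1)$. It is therefore asymptotically normal and has bounded fourth moment. By (5.4) and the first-order condition for the MLE, $\sqrt{nN}|\hat\theta-\theta^*|\le C|Z|$. Thus $\hat\theta$ is interior with probability tending to 1, and the likelihood equation gives

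$$\sqrt{nN}(\hat\theta-\theta^*)=Z/I(\theta^*)+o_p(1).$$

The fourth moment bound gives convergence of second moments. □

## 6. Information Used by Short Chains

In this section the design belongs to $\mathcal D_\lambda$, operators are taken at $\theta^*$, and inner products are in $L^2(p_{\theta^*})$. Put $U=\phi-\Lambda'(\theta^*)$ and

$$\alpha_1=\frac1N\langle U,(1-K^m)U\rangle,\qquad \alpha_2=\frac1N\|(1-K^m)U\|^2 .$$

These determine the slope and the variance of the CD estimating equation.

**Lemma 6.1.** *Both $\alpha_1$ and $\alpha_2$ equal $I_{\rm cd}(\theta^*)+o(1)$.*

*Proof.* The operator $\mathcal L$ is self-adjoint with spectrum in $[0,N]$. The spectral theorem gives

$$0\preceq K^m\preceq1,\qquad m\mathcal LK^{2m}\preceq1-K^m\preceq m\mathcal L. \tag{6.1}$$

In particular, $\alpha_2\le\alpha_1$.

For the upper bound, write $U=\sum_iU_i$, where $U_i$ is the centred total spin of patch $i$. The function $K^mU_i$ is centred and depends only on that patch, so $N\alpha_1=\sum_i\langle U_i,(1-K^m)U_i\rangle$. Each term is at most $\|U_i\|^2$, and also at most $m\langle U_i,\mathcal LU_i\rangle\le ms$. By (5.4), $\alpha_1\le I_{\rm cd}(\theta^*)+o(1)$.

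For the lower bound, fix $q$. Fill the interior of each cell with $q\times q$ squares separated by corridors of width one. Let $\mathsf Qf$ be $f$ minus its conditional expectation given the spins outside these squares. Then $\mathsf Q$ is an orthogonal projection.

The squares are conditionally independent, and each satisfies a Poincaré inequality with a constant $C_q$ that is uniform in the boundary condition and in our bounded fields. Tensorization of variance gives $\|\mathsf Qf\|^2\le C_q\langle f,\mathcal Lf\rangle$. With (6.1), we obtain

$$\sqrt{N\alpha_2}\ge\|\mathsf QU\|-\|\mathsf QK^mU\|\ge\|\mathsf QU\|-\sqrt{C_qN\alpha_1/m}. \tag{6.2}$$

Let $v_q(h)$ be the smallest variance, over all boundary conditions, of the total spin of a homogeneous $q\times q$ square in field $h$. This is continuous in $h$, so

$$\frac{\|\mathsf QU\|^2}N\ge\frac1{2A}\int_{\Delta_{\theta^*}}\frac{v_q(h)}{(q+1)^2}\,dh-o(1). \tag{6.3}$$

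All spin covariances in a square are nonnegative by the FKG inequality. We may thus bound the variance below by keeping only pairs within a fixed distance of each other and far from the boundary. For $h\ne0$, uniqueness of the Gibbs measure makes these covariances converge to their infinite-volume values, uniformly in the boundary condition. By (2.1),

$$\liminf_{q\to\infty} v_q(h)/(q+1)^2\ge M'(h).$$

By dominated convergence, the positive part of $M'-v_q/(q+1)^2$ tends to 0 in $L^1[-2A,2A]$. Finally, $\int_{\Delta_{\theta^*}\setminus\{0\}}M'=2AI_{\rm cd}(\theta^*)$. Let $\lambda\to\infty$ and then $q\to\infty$ in (6.2) and (6.3). □

## 7. Drift and Concentration of the CD Chain

As in [2], we condition on the sample and establish a drift condition for $\{\theta_t\}$. Here the drift points towards a root of the CD equation, rather than towards the MLE. Write $\mathbb E^{\mathbf x}$ for expectation given the sample, and put

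$$G(\theta)=\mathbb E^{\mathbf x}g_{\rm cd}(\theta)=\frac1{nN}\sum_l(\phi-K_\theta^m\phi)(X_l),\qquad \bar G(\theta)=\mathbb E_{\theta^*}G(\theta).$$

The identity $\mathbb E_\theta(\phi-K^m_\theta\phi)=0$ and its derivative in $\theta$ give

$$\bar G(\theta^*)=0,\qquad \bar G'(\theta^*)=-\alpha_1,\qquad nN\,\mathrm{Var}\,G(\theta^*)=\alpha_2. \tag{7.1}$$

**Lemma 7.1.** *$G$ is an average of $n\nu$ independent functions whose derivatives of order $r=0,1,2$ are bounded by $C(ms)^r$. For all $\theta\in\Theta$,*

$$\mathrm{Var}^{\mathbf x}g_{\rm cd}(\theta)\le Cms^2/N,\qquad (\theta^*-\theta)\bar G(\theta)\ge c(\theta-\theta^*)^2/s. \tag{7.2}$$

*Proof.* Split $G$ by samples and patches. The number of updates in a patch is binomial with mean $ms$. The first two derivatives of a one-update kernel are bounded as operators for the supremum norm. The product rule gives the derivative bounds.

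Each update is driven by a random site and an independent uniform variable. Changing one such pair affects at most two patches, and so changes the final total spin by at most $4s$. The Efron–Stein inequality gives the variance bound.

For the last inequality, we use the decrease of relative entropy that motivates CD in [1]. Let $P^*$ and $P$ be the laws of one patch at $\theta^*$ and $\theta$. Let $P_r$ be the result of applying $r\ge1$ random updates at parameter $\theta$ to $P^*$. Since $\log(P^*/P)=(\theta^*-\theta)\phi+\text{const}$,

$$\begin{aligned}(\theta^*-\theta)(\mathbb E_{P^*}\phi-\mathbb E_{P_r}\phi)&=\mathrm{KL}(P^*\|P)-\mathrm{KL}(P_r\|P)+\mathrm{KL}(P_r\|P^*)\\&\ge\mathrm{KL}(P^*\|P)-\mathrm{KL}(P_1\|P).\end{aligned}$$

By convexity and the chain rule, the last difference is at least the average over sites of the expected divergence between the two single-site conditional laws. This is at least $c(\theta-\theta^*)^2$, because local fields are bounded. Each patch is updated at least once with probability at least $1/2$. Sum over the $N/s$ patches and divide by $N$. □

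**Lemma 7.2.** *Let $\theta^*\in\Theta'$. Outside an event of probability $o(1/N)$, $G$ has a root $\theta^\circ\in\Theta$ with*

$$\theta^\circ=\theta^*+G(\theta^*)/\alpha_1+o(N^{-1/2}), \tag{7.3}$$

*and the CD chain satisfies*

$$\mathbb E^{\mathbf x}\big[(\theta_{t+1}-\theta^\circ)^2\mid\theta_t\big]\le(1-c\eta/s)(\theta_t-\theta^\circ)^2+C\eta^2ms^2/N. \tag{7.4}$$

*Proof.* Recall that $s\le N^{0.01}$ and $m\le\log N$. Lemma 7.1, Hoeffding's inequality and a grid of mesh $1/N$ show that, with probability $1-o(1/N)$,

$$|G(\theta^*)|\le N^{-0.45},\qquad \sup_\Theta|G'-\bar G'|\le N^{-1/3}.$$

For $|\theta-\theta^*|\le N^{-1/3}$, the second derivative bound then gives $|G'(\theta)+\alpha_1|\le N^{-1/4}$. Since $\alpha_1\ge c$, this interval contains a root satisfying (7.3).

Outside this interval,

$$|G(\theta)-\bar G(\theta)|\le N^{-0.45}+N^{-1/3}|\theta-\theta^*|=o(|\theta-\theta^*|/s),$$

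and $\theta-\theta^\circ=(1+o(1))(\theta-\theta^*)$. Using (7.2) outside the interval and the slope bound inside it, we get

$$(\theta^\circ-\theta)G(\theta)\ge c(\theta-\theta^\circ)^2/s\qquad\text{for all }\theta\in\Theta.$$

Also $|G(\theta)|\le Cms|\theta-\theta^\circ|$. Projection does not increase the distance to $\theta^\circ$. Expanding the square and using $\eta m^2s^3\to0$ proves (7.4). □

*Proof of Theorem 3.1(b).* Iterating (7.4) for $t\ge N^{1/3}$ steps gives

$$\mathbb E^{\mathbf x}(\theta_t-\theta^\circ)^2\le e^{-c\eta t/s}+C\eta ms^3/N=o(1/N).$$

Both $\theta_t$ and $G$ are bounded, so the exceptional event contributes $o(1/N)$ to second moments. Hence $\sqrt{nN}(\theta_t-\theta^*-G(\theta^*)/\alpha_1)\to0$ in $L^2$.

The variable $\sqrt{nN}G(\theta^*)/\alpha_1$ is a sum of independent centred terms of size $o(1)$. By (7.1) and Lemma 6.1, its variance is $\alpha_2/\alpha_1^2=1/I_{\rm cd}(\theta^*)+o(1)$. Lindeberg's theorem completes the proof. □

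## 8. A Cramér–Rao Inequality for Feasible Estimators

We now choose the design at random. The following consequence of (A4) is proved in the Appendix.

**Lemma 8.1.** *Assume (A4). For every $C_1$ there are infinitely many $\lambda$ that admit laws $D_0$ on $\mathcal Y_0$ and $D_1$ on $\mathcal Y_1$ with the following property. The acceptance probabilities under $D_0$ and $D_1$ of any circuit of size at most $\lambda^{C_1}$ differ by at most $\lambda^{-C_1}$.*

We will never need to sample these laws, or the Ising model, efficiently. All the samples required in the reduction are fixed inside a circuit.

Fix a feasible estimator $T$. We may assume that it takes values in $[-1,1]$. Choose $C_1$ so that $\lambda^{C_1}$ exceeds both $N^2$ and the size of the circuits in the proof of Lemma 8.2. That size does not depend on $D_0,D_1$. From now on, $\lambda$ runs through the values given by Lemma 8.1.

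Let $\rho(\kappa)=(2\kappa-1)^2(1-\kappa)^2$. Let $\pi$ be the law on the multiples of $1/\lambda$ in $(1/2,1)$ with weights proportional to $\rho$. Let $S$ be the function $(\kappa\rho)'/\rho$ minus its mean under $\pi$. Then $|S|\le C\lambda$ on the support of $\pi$. The functions $(\kappa\rho)'$ and $[(\kappa\rho)']^2/\rho$ are polynomials, and $\int_{1/2}^1(\kappa\rho)'=0$. Riemann sums therefore show that the subtracted mean is $o(1)$ and that $\mathbb E_\pi S^2\le C$.

For $|a|\le\lambda^{-2}$, define

$$\pi_a=(1+aS)\pi,\qquad S_a=\partial_a\log\pi_a=\frac S{1+aS}.$$

A key *of type $a$* is drawn in three steps. Draw $\kappa\sim\pi_a$. Choose a uniform set $Y\subset\{1,\dots,\lambda\}$ of size $\kappa\lambda$. Draw the strings $y_j$ independently, from $D_1$ for $j\in Y$ and from $D_0$ otherwise. The law of this key has density $1+O(1/\lambda)$ relative to type 0.

Lemma 8.2 says that, in a patch close to switching, a change of $\theta$ can be cancelled by a change of type, as far as $T$ can tell.

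**Lemma 8.2.** *Fix $B$. Consider a patch with $|h|\le B/s$, a key $y$ of type $a$, and configurations $x_1,\dots,x_n$ drawn independently from $P_{y,h}$. There are centred functions $H,R$ of $(y,x_1,\dots,x_n)$ such that*

$$\sum_l[\phi(x_l)-\mu_y(h)]+2M_0s\,S_a(\kappa)=2M_0s\,(H+R),\qquad \mathbb ER^2=o(1). \tag{8.1}$$

*Moreover, for any fixed values of the other patches' keys and configurations and of the random bits of $T$,*

$$|\mathbb E[TH]|\le C\lambda N^{-2}. \tag{8.2}$$

*Proof.* Let $P$ be the joint law of $(y,x_1,\dots,x_n)$. Let $Q$ be the joint law when $Q_{y,h}$ replaces $P_{y,h}$. Under $Q$, the configurations determine indices $\mathbf j=(j_1,\dots,j_n)$. Let $d$ be the number of nonzero indices, and put

$$\zeta=d-n\psi+S_a(\kappa),\qquad \bar\zeta=\mathbb E_Q[\zeta\mid\mathbf j].$$

We first show that $\mathbb E_Q\bar\zeta^2=o(1)$. Suppose that the nonzero indices are distinct. Writing $(\cdot)_d$ for the falling factorial,

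$$Q(\mathbf j\mid\kappa)=\frac{(\kappa\lambda)_d}{(\lambda)_d}\Big(\frac\psi{\kappa\lambda}\Big)^d(1-\psi)^{n-d}=\frac{1+O(1/\lambda)}{(\lambda)_d}\,\psi^d(1-\psi)^{n-d}.$$

Since $\kappa\,\partial_\kappa\psi=\psi(1-\psi)$, Bayes' formula and Riemann sums give

$$\bar\zeta=\frac{\int_{1/2}^1\partial_\kappa\big[\kappa\rho\,\psi^d(1-\psi)^{n-d}\big]\,d\kappa}{\int_{1/2}^1\rho\,\psi^d(1-\psi)^{n-d}\,d\kappa}+o(1)=o(1).$$

Here the numerator is zero, and the denominator is bounded below for fixed $B$. Given the key, a nonzero index is repeated with probability $O(1/\lambda)$. By Jensen's inequality and $\mathbb ES_a^2\le C$, that event contributes $O(1/\lambda)$ to $\mathbb E_Q\bar\zeta^2$. This proves the claim.

Define $H=(\zeta-\bar\zeta)\,dQ/dP$ on the support of $Q$ and $H=0$ elsewhere, and define $R$ by (8.1). Both are centred under $P$. On the support of $Q$, (4.1) gives

$$R=\zeta+o(1)-(1+o(1))(\zeta-\bar\zeta).$$

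Off the support, $|R|\le C+|S_a|$, and this event has probability $o(1)$ given any key. Hence $\mathbb E_PR^2=o(1)$.

It remains to bound $\mathbb E_P[TH]=\mathbb E_Q[T(\zeta-\bar\zeta)]$. Under $Q$, condition on $\mathbf j$, on all cell contents, and on the strings $y_j$ whose indices occur in $\mathbf j$. Call this information $\mathcal F$. Given $\mathbf j$, the set $Y$ is independent of $\mathcal F$, so

$$\mathbb E_Q[\zeta-\bar\zeta\mid\mathcal F]=0.$$

Given $\mathcal F$ and $Y$, the remaining strings are independent, each with law $D_0$ or $D_1$.

With $\mathcal F$ fixed, a circuit of polynomial size computes $T$ from these remaining strings. Indeed, we may build into the circuit the cell contents and the satisfying assignments of the at most $n$ conditioned strings. Lemma 4.2(a) then yields the design, and Lemma 4.2(d) yields the configurations.

Fix all but one of the remaining strings, and apply Lemma 8.1 to the tests $\mathbb I(T>r)$, $r\in[-1,1]$. Switching the law of that string changes the mean of $T$ by at most $2N^{-2}$. Switching the strings one at a time shows that $\mathbb E_Q[T\mid\mathcal F,Y]$ varies by at most $2\lambda N^{-2}$ as $Y$ varies. Since $\zeta-\bar\zeta$ is a function of $(\mathbf j,Y)$,

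$$|\mathbb E_Q[T(\zeta-\bar\zeta)]|\le2\lambda N^{-2}\,\mathbb E_Q|\zeta-\bar\zeta|\le C\lambda N^{-2}. \qquad\square$$

Divide the patches into $s$ consecutive groups of equal size. Give the groups independent types with density $\varrho(a)\propto(1-\lambda^4a^2)^2$ on $|a|\le\lambda^{-2}$. This density vanishes at the endpoints and has Fisher information $O(\lambda^4)$. Given the types, draw all keys independently, each with the type of its group. The resulting random design does not depend on $\theta$.

Define the bias and the risk of $T$ by

$$e(\theta)=\mathbb E_\theta(T-\theta),\qquad r(\theta)=\mathbb E_\theta(T-\theta)^2,$$

where expectations now include the random design.

**Lemma 8.3.** *Uniformly in $\theta\in\Theta$,*

$$|1+e'(\theta)|\le\sqrt{nN\,(I_{\rm cd}(\theta)+o(1))\,r(\theta)}+o(1). \tag{8.3}$$

*Proof.* Let $Z_i$ be the total spin of patch $i$, summed over the $n$ samples and centred given its key. Differentiation gives

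$$1+e'(\theta)=\mathbb E_\theta\Big[(T-\theta)\sum_iZ_i\Big]. \tag{8.4}$$

Fix $B$. Call a group, and each of its patches, *active* if some member has $|\theta-\tau_i|\le B/s$. There are at most $C_B$ active groups, and every active patch has $|\theta-\tau_i|\le(B+1)/s$.

For a group of type $a$, integrating the derivative of $\varrho(a)\,\mathbb E_\theta[T-\theta\mid a]$ gives

$$0=\mathbb E_\theta\Big[(T-\theta)\Big(\frac{\varrho'}{\varrho}(a)+\sum_{i\in\text{group}}S_a(\kappa_i)\Big)\Big].$$

Add $2M_0s$ times this identity to (8.4) for each active group, and apply Lemma 8.2. The sum in (8.4) becomes

$$2M_0s\sum_{i\text{ active}}H_i\;+\;2M_0s\sum_{\text{active groups}}\frac{\varrho'}\varrho(a)\;+\;\Big(2M_0s\sum_{i\text{ active}}R_i+\sum_{i\text{ inactive}}Z_i\Big).$$

Given the types, the patches are independent. By (8.2) and the centring of $H_i$, the first term contributes $O(s\nu\lambda N^{-2})=o(1)$ to (8.4). The second term has $L^2$ norm $O(C_Bs\lambda^2)=o(\sqrt N)$.

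Given the types, the third term is a sum of independent centred variables. Its at most $C_B\nu/s$ active summands have total variance $o(\nu s)=o(N)$. Every inactive patch has $|\theta-\tau_i|>B/s$. Comparing its key with one of type 0, and replacing the sum by an integral, (5.2) gives

$$\sum_{i\text{ inactive}}\mathbb E_\theta Z_i^2\le nN\Big(I_{\rm cd}(\theta)+\frac3Ae^{-2M_0B}+o(1)\Big).$$

Apply the Cauchy–Schwarz inequality to the second and third terms. Since $B$ is arbitrary, (8.3) follows. □

## 9. Lower Bound for the Risk

Inequality (8.3) is the Cramér–Rao inequality with $I_{\rm cd}$ in place of $I$. Integrating it removes the bias and finishes the proof of the main result.

*Proof of Theorem 3.1(c).* Let $f\ge0$ be a nonzero continuously differentiable function on $\Theta'$ that vanishes at the endpoints. All integrals below are over $\Theta'$. Integration by parts, (8.3), the bound $|e|\le\sqrt r$ and the Cauchy–Schwarz inequality give

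$$\int f=\int f\,(1+e')+\int f'e\le\Big(nN\int r\Big)^{1/2}\Big(\int f^2I_{\rm cd}+o(1)\Big)^{1/2}+o(1).$$

Along our sequence of $\lambda$, it follows that

$$\liminf\ nN\int r\ \ge\ \Big(\int f\Big)^2\Big/\int f^2I_{\rm cd}.$$

Letting $f$ approach $1/I_{\rm cd}$ in $L^2$ turns the right side into $\int1/I_{\rm cd}$.

By Lemma 5.2, applied given the types, designs outside $\mathcal D_\lambda$ contribute $o(1)$ to $nN\int r$. The remaining contribution is at most the maximum over $\mathcal D_\lambda$. □

## 10. Results above the Critical Temperature

We now show that the temperature threshold in (A1) is sharp. We use the inequality of Ding, Song and Sun [23]: in a finite ferromagnetic Ising model with arbitrary external fields, $\mathrm{Cov}(x_u,x_v)$ is at most the value of $\mathbb E\,x_ux_v$ at zero field. The rest is a standard block coupling.

**Theorem 10.1.** *For every $0<\beta<\beta_c$ there are $\epsilon>0$ and a randomized polynomial-time algorithm $T$ such that, for every $(\beta,\epsilon)$-design and every sample,*

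$$\mathbb E^{\mathbf x}(T-\hat\theta)^2\le C/N^2 .$$

*Proof.* Let $\chi<\infty$ be the sum of the zero-field correlations $\mathbb E\,x_0x_v$ on $\mathbb Z^2$ at coupling $\beta$. Consider the chain that picks uniformly one of the $O(N)$ translates of a $q\times q$ square meeting the grid, and resamples the spins in it. Take two configurations that differ at one site $v$.

Exactly $q^2$ translates contain $v$, and these remove the disagreement. At most $4q$ others are adjacent to $v$. In each of them, the two conditional laws differ by a change of at most $2\beta$ in the field at one site, provided $\epsilon\le\beta$.

If all couplings in the block are nonnegative, the two laws have a monotone coupling. By [23] and Griffiths' inequality, it creates at most $\beta\chi$ disagreements on average. In general, setting the negative couplings in the block to zero changes each law by $O(\epsilon q^2)$ in total variation. So at most $\beta\chi+C\epsilon q^4$ disagreements are created on average.

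Choose $q$, and then $\epsilon$, so that $4q(\beta\chi+C\epsilon q^4)\le q^2-1$. The expected Hamming distance then contracts by a factor $1-c/N$. By path coupling [24], the total variation distance from $p_\theta$ after $r$ steps is at most $N(1-c/N)^r$.

We can therefore estimate $\Lambda'/N$ within $1/N$ on a grid of mesh $N^{-2}$ in $\Theta$, in polynomial time and with failure probability at most $N^{-2}$. Return the grid point whose estimate is closest to $(nN)^{-1}\sum_l\phi(X_l)$. Conditioning on one colour of the checkerboard shows that $\Lambda''\ge cN$, and trivially $\Lambda''\le N^2$. Hence, unless the estimation fails, the output is within $C/N$ of $\hat\theta$. □

**Remark.** Assumption (A4) is also necessary. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then randomized circuits of polynomial size can sample every design to inverse polynomial accuracy, since this is possible with an NP oracle [25]. The last step of the proof then gives a feasible estimator within $O(1/N)$ of the MLE at every temperature. The case $\beta=\beta_c$ under (A4) is not decided here.

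## Appendix A: Proofs of Lemmas 4.1, 4.2 and 8.1

### A.1. Proof of Lemma 4.1

We use the random-cluster representation [26], in which the open clusters receive independent uniform signs. A *dual path* in a rectangle is a path through its bounded faces that crosses only closed edges.

For $\beta>\beta_c$, the dual random-cluster model has exponentially decaying connectivities in infinite volume. Alexander [27] proved that in two dimensions this implies exponential decay of connectivities within simply connected finite regions, uniformly in the region and the boundary condition. By duality, under the free measure on any rectangle,

$$\mathbb P(\text{two given faces at distance }d\text{ are joined by a dual path})\le Ce^{-cd}. \tag{A.1}$$

Distances below are in the supremum norm.

Outside an event of probability $Cw^4e^{-ck}$, the cell has no dual path of diameter $k/2$ or more. By planar duality, one open cluster then crosses the cell, and all others have diameter less than $k$. Let $\sigma'$ be the sign of the crossing cluster.

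Let $v$ be a port, or a *bulk site*, meaning a site at distance at least $10k$ from the boundary. Let $E_v$ be the event that an open path joins $v$ to distance $k$. Outside the exceptional event, $E_v$ holds exactly when $v$ is in the crossing cluster. Let $D_v$ be the rectangle of sites of the cell within distance $3k$ of $v$, and let $\varphi_v$ be its free random-cluster measure. We claim that

$$\big|\mathbb P(E_v\mid\text{edges outside }D_v)-\varphi_v(E_v)\big|\le Ck^4e^{-ck}. \tag{A.2}$$

The conditional law has some wiring among the sites at distance $3k$, and so it dominates $\varphi_v$. Couple the two laws monotonically, revealing edges from that rim inwards along the dual paths of the smaller configuration. Suppose that no such path comes within distance $k+1$ of $v$. Then the exploration stops at a circuit around $v$, or at an arc with both ends on the side of the cell, that is open in both configurations. Inside it the two conditional laws agree. Now (A.1) gives (A.2).

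By symmetry, $\gamma=\varphi_v(E_v)$ is the same for all ports. To bound it below, fix a large $d_0$ and consider two increasing events. The first is that all edges within distance $d_0$ of $v$ are open. The second is that no dual path joins boundary faces on opposite sides of $v$, both at distance at least $d_0$. Together they imply $E_v$. The first has probability bounded below, and the second has probability at least $1/2$ by (A.1). The FKG inequality gives $\gamma\ge c$.

The rectangles $D_v$ of different ports are disjoint, so (A.2) couples the events $E_v$ to independent events of probability $\gamma$. On $E_v$ we have $\sigma'x_v=1$. The other ports lie in distinct small clusters, and so have independent uniform signs. Thus the port values of $\sigma'x$ are within total variation $e^{-ck}$ of independent signs of mean $\gamma$, after decreasing $c$. Hoeffding's inequality gives $\mathbb P(\sigma\ne\sigma')\le e^{-ck}$, and the first assertion follows.

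For bulk sites, (A.2) also applies to the infinite-volume wired measure, whose percolation probability is $M_0$. Hence $\mathbb E\,\sigma'x_v\to M_0$. Similarly, $\mathbb E\,x_ux_v\to M_0^2$ uniformly over bulk sites at distance at least $10k$ from each other. All but a fraction $O(1/k)$ of the pairs of sites are of this kind. Chebyshev's inequality gives the second assertion. □

### A.2. Proof of Lemma 4.2

Take a circuit of polynomial size with inputs $(y,j,\omega)$. It accepts exactly when either $j=0$ and $\omega=0$, or $1\le j\le\lambda$ and $\omega$ is a satisfying assignment of $y_j$ padded with zeros. It has a second output $\mathbb I(j\neq0)$, whose wire we draw to the outer face.

Replace all crossings by planar crossover circuits [28], using AND, NOT and copy gates. Put a copy gate on each input and on the output of every AND gate. The two inputs of an AND gate can then be joined by an edge without losing planarity.

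Give each node a variable in $\{0,1\}$ and add the penalties

$$x_1x_2-2(x_1+x_2)x_3+3x_3,\qquad (x_1+x_2-1)^2,\qquad (x_1-x_2)^2$$

for AND, NOT and copy gates, respectively. Each penalty vanishes when its gate is correct and is at least 1 otherwise. Add linear penalties that fix the bits of $y$ and require acceptance. The sum is a quadratic function on a planar graph. Its zeros correspond exactly to the accepted pairs $(j,\omega)$.

Draw this graph in an $\ell_0\times\ell_0$ grid, with $\ell_0\ge\lambda$ polynomially bounded, so that vertices become disjoint connected sets and edges become grid edges between them. A visibility representation [29] gives such a drawing, with the second output on the boundary. Put $\ell=\ell_0^2$ and place the drawing in a corner of the $\ell\times\ell$ grid, with the second output facing inwards. Add all coordinates outside the corner to the set representing that output.

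Put each quadratic term on one representative edge and each linear term on one representative coordinate. Tie each connected set together with copy penalties whose weight exceeds, by at least 1, the total absolute weight of all other terms, for every key. Fix the unused coordinates in the corner by linear penalties. After the change to $\pm1$ variables, (a)–(c) hold by construction. Evaluating the circuit gives (d). □

### A.3. Proof of Lemma 8.1

Suppose that the assertion fails for some $C_1$ and all large $\lambda$. Consider the following game. One player chooses $(y,y')\in\mathcal Y_0\times\mathcal Y_1$. The other chooses a circuit $F$ of size at most $\lambda^{C_1}+1$ and receives $F(y')-F(y)$.

By assumption, the value of this game is at least $\lambda^{-C_1}$. The minimax theorem gives a random circuit whose acceptance probability at every point of $\mathcal Y_1$ exceeds that at every point of $\mathcal Y_0$ by at least $\lambda^{-C_1}$. By Hoeffding's inequality and a union bound over $2^\lambda$ strings, some list of $O(\lambda^{2C_1+1})$ draws reproduces all these probabilities within $\lambda^{-C_1}/3$. A threshold vote on this list is a circuit of polynomial size that separates $\mathcal Y_0$ from $\mathcal Y_1$.

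Valiant and Vazirani [30] give a randomized polynomial-time map with two properties. It preserves unsatisfiability, and it sends a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability. Compose this map with the separating circuits, repeat it polynomially many times, and fix random bits that work for all inputs of the given length. This gives circuits of polynomial size for satisfiability, contrary to (A4). □

## References

[1] Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* **14** 1771–1800.

[2] Wu, T.-Y., Jiang, B., Jin, Y. and Wong, W. H. (2016). Convergence of CD algorithm in exponential family. Preprint version of [3], arXiv:1603.05729.

[3] Jiang, B., Wu, T.-Y., Jin, Y. and Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics* **46** 3067–3098.

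[4] Glaser, P., Huang, K. H. and Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. In *Advances in Neural Information Processing Systems* **37**. arXiv:2510.13438.

[5] Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Annals of Statistics* **35** 1931–1946.

[6] Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* **33** 133–159.

[7] Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. In *International Conference on Learning Representations*.

[8] Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. In *Advances in Neural Information Processing Systems* **27**.

[9] Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics* **9** 2370–2390.

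[10] Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. In *Advances in Neural Information Processing Systems* **36**.

[11] Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D. and Vigoda, E. (2020). Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *Journal of Machine Learning Research* **21**.

[12] Decatur, S. E., Goldreich, O. and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing* **29** 854–879.

[13] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

[14] Comets, F. and Gidas, B. (1991). Asymptotics of maximum likelihood estimators for the Curie–Weiss model. *Annals of Statistics* **19** 557–578.

[15] Sly, A. (2010). Computational transition at the uniqueness threshold. In *Foundations of Computer Science* 287–296.

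[16] Goldberg, L. A., Jerrum, M. and McQuillan, C. (2015). Approximating the partition function of planar two-spin systems. *Journal of Computer and System Sciences* **81** 330–358.

[17] Barahona, F. (1982). On the computational complexity of Ising spin glass models. *Journal of Physics A* **15** 3241–3253.

[18] Stein, C. (1956). Efficient nonparametric testing and estimation. In *Third Berkeley Symposium on Mathematical Statistics and Probability* **1** 187–195.

[19] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[20] Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In *Foundations of Computer Science* 538–545.

[21] Ellis, R. S. (1985). *Entropy, Large Deviations, and Statistical Mechanics.* Springer.

[22] Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems.* Cambridge University Press.

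[23] Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields* **186** 477–492.

[24] Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. In *Foundations of Computer Science* 223–231.

[25] Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43** 169–188.

[26] Grimmett, G. (2006). *The Random-Cluster Model.* Springer.

[27] Alexander, K. S. (2004). Mixing properties and exponential decay for lattice systems in finite volumes. *Annals of Probability* **32** 441–487.

[28] McColl, W. F. (1981). Planar crossovers. *IEEE Transactions on Computers* **30** 223–225.

[29] Tamassia, R. and Tollis, I. G. (1986). A unified approach to visibility representations of planar graphs. *Discrete and Computational Geometry* **1** 321–341.

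[30] Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47** 85–93.
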